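# Block Correctors for Linear Programs: Few Factorizations and Few Rounds of Back Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior-point method of Jarre and Wechs searches a subspace spanned by several corrector directions, all computed from one factorization. Their theorem gives global linear convergence but no gain from additional directions. We give a randomized method of this type in which each factorization is followed by $O(R)$ rounds of at most $j$ simultaneous back solves. For a linear program in $n$ variables, in exact arithmetic and from a roughly centered but possibly infeasible start, it always terminates. The expected number of iterations is

$$O\Big(\Big(1+\frac{\sqrt{n\ln n}}{R\sqrt j}\Big)L\Big)\qquad(1\le R\le n),$$

where $L$ is a logarithmic measure of the tolerances and the data. In particular, $O(L)$ factorizations and $O((1+\sqrt{n\ln n/j})L)$ rounds suffice in expectation. We also show that the gain $R\sqrt j$ from a single factorization is optimal up to a factor $O(\sqrt{\ln n})$ among subspace searches that see the constraint matrix only through back solves.

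**AMS subject classification:** 90C05, 90C51.

**Key words.** Linear program, infeasible-interior-point method, multiple correctors, subspace search.

## 1. Introduction

We study how much progress an interior-point method can make with one factorization. Jarre and Wechs [9] repeat Mehrotra's corrector [15] and combine the resulting directions by a small linear program. Their Theorem 1 states that this method stops after finitely many steps, with an approximate solution or with an iterate of norm larger than a given $\omega^\star$. The linear rate in their proof depends on $\omega^\star$ and on the singular values of the constraint matrix, and it deteriorates as directions are added.

Further corrector schemes are proposed in [5, 6, 16]. Complexity analyses of higher-order methods [8, 17] approach the bound of $O(\sqrt nL)$ iterations as the order grows, but do not pass it. That bound is attained in a wide neighborhood by Ai and Zhang [1], and from infeasible starts by the embedding of Ye, Todd and Mizuno [19]. Lee and Sidford [13] replace $n$ by the rank, up to logarithmic factors. Multiple correctors have the further drawback of being sequential [20]. We therefore count factorizations and also *rounds*, a round being a block of back solves whose right-hand sides are known in advance.

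The closest earlier work is that of Jiang, Kyng and Zöcklein [10]. They reduce the duality gap by a constant factor per iteration by forming the full projection matrix and solving a fixed point equation by randomized mirror descent. In our terms, forming that matrix takes $n$ back solves, or $n/j$ rounds of size $j$.

We prove two results. The first assumes a constraint matrix of full row rank, exact real arithmetic, random signs, and a roughly centered starting point.

* One factorization and $O(R)$ rounds of size $j$ replace, in expectation, order $R\sqrt{j/\ln n}$ short steps, up to the $\sqrt n$ steps that halve the gap (Theorem 1). For $j=\lceil\sqrt n\,\rceil$, for example, the expected totals are $O(L)$ factorizations and $O(n^{1/4}\sqrt{\ln n}\,L)$ rounds.
* No subspace search that sees the matrix only through $R$ rounds of $j$ back solves with one factorization can guarantee more than $O(R\sqrt j)$ short steps, even with randomization (Theorem 2).

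The method keeps the repeated correctors and the linear subprogram of [9]. The rule for the residuals is new, and the method works in a self-dual embedding with a different neighborhood. For programs of very small rank the bound of [13] can still give fewer rounds.

Several ingredients are borrowed. The embedding is that of [19], and the neighborhood and the split predictor are modeled on [1]. Our corrector equation is a piecewise linear relative of the equation in [10], where an $\ell_1$-bound and cocoercivity are exploited as well. Stochastic multiplicative weights go back to [7], and the second-moment device in Lemma 2 to [3]. Random sketches are used in short step methods in [4, 14]. Treating a few coordinates or directions exactly recalls partial updating [12] and the matrix game methods of [11]. The lower bound combines the idea of a chain [18] with rotational invariance, as in [2].

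### 1.1 Notation

We write $X,S,V$ for the diagonal matrices of the vectors $x,s,v$. The vector of ones is $e$, the unit vectors are $e_i$, and $\|\cdot\|$ is the Euclidean norm. Inequalities between vectors, $|p|$, and $p_+=\max\{p,0\}$ are understood componentwise. All $O$-constants are absolute.

### 1.2 Problem formulation

Let $A\in\mathbb R^{m\times n}$ have full row rank, with $n\ge2$. We consider the pair

$$\min\{c^Tx\mid Ax=b,\ x\ge0\},\qquad \max\{b^Ty\mid A^Ty+s=c,\ s\ge0\}.\tag{1}$$

Given $\epsilon,\epsilon_p,\epsilon_d>0$, an *approximate solution* is a point with $x,s>0$ and

$$\max\{x^Ts,\ c^Tx-b^Ty\}\le\epsilon,\qquad\|Ax-b\|\le\epsilon_p,\qquad\|A^Ty+s-c\|\le\epsilon_d.\tag{2}$$

The starting point $(x^0,y^0,s^0)$ need not be feasible. We require

$$x^0,s^0>0,\qquad x_i^0s_i^0\ge\mu^0/2\ \text{ for all }i,\qquad\text{where }\mu^0:=(x^0)^Ts^0/n.\tag{3}$$

Any positive start can be brought into this form by increasing $s^0$.

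## 2. The Interior-Point Framework

A *back solve* is the solution of

$$A\Delta x=r_P,\qquad A^T\Delta y+\Delta s=r_D,\qquad S\Delta x+X\Delta s=r\tag{4}$$

with a given factorization of $AXS^{-1}A^T$. As in [9], $r$ is called the residual.

Put $N=n+1$ and

$$\bar b=b-Ax^0,\qquad\bar c=c-A^Ty^0-s^0,\qquad\bar\beta=c^Tx^0-b^Ty^0+\mu^0.$$

The iterates satisfy the self-dual system

$$\begin{aligned}Ax-b\tau+\bar b\theta&=0,& A^Ty+s-c\tau+\bar c\theta&=0,\\ b^Ty-c^Tx-\kappa+\bar\beta\theta&=0,&\bar b^Ty-\bar c^Tx+\bar\beta\tau&=N\mu^0,\end{aligned}\tag{5}$$

with $\hat x:=(x,\tau)>0$ and $\hat s:=(s,\kappa)>0$. The starting point solves (5) with $\tau=\theta=1$ and $\kappa=\mu^0$. The first three equations imply

$$\hat x^T\hat s=\theta(\bar b^Ty-\bar c^Tx+\bar\beta\tau).$$

Hence $\mu:=\hat x^T\hat s/N$ equals $\theta\mu^0$. Moreover every *direction*, by which we mean a solution of (5) with right-hand side zero, satisfies $\Delta\hat x^T\Delta\hat s=0$.

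At the current iterate define $w=\hat X\hat s/\mu$ and $v_i=\sqrt{w_i}$, so that $\|v\|^2=N$. Scale a direction by

$$d_x=V\hat X^{-1}\Delta\hat x,\qquad d_s=V\hat S^{-1}\Delta\hat s.$$

Then $d_x^Td_s=0$. For either sign and any $\xi\in\mathbb R^N$ there is exactly one direction with $d_x\pm d_s=\xi$. Indeed, the system is square. If $\xi=0$, orthogonality gives $d_x=d_s=0$. Then $\mu=\theta\mu^0$ gives $\Delta\theta=0$, and the rank condition gives $\Delta y=0$. Therefore

$$Q:\ d_x+d_s\ \mapsto\ d_x-d_s$$

is a well-defined orthogonal map of $\mathbb R^N$.

For fixed $\Delta\tau$ and $\Delta\theta$, the vector $(\Delta x,\pm\Delta y,\pm\Delta s)$ solves (4) with $r_P=b\Delta\tau-\bar b\Delta\theta$ and $r_D=\pm(c\Delta\tau-\bar c\Delta\theta)$. We first perform four back solves, with $r_P=b$, $r_P=\bar b$, $r_D=c$ and $r_D=\bar c$ in turn and the other right-hand sides zero. After that, a product with $Q$ or $Q^T$ costs one back solve, a $3\times3$ system for $\Delta\tau,\Delta\theta,\Delta\kappa$, and $O(n)$ operations.

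Fix integers $1\le R\le n$ and $j\ge1$, and let

$$K:=\min\Big\{\frac N{400},\ \max\Big\{1,\ \frac{R^2j}{16\ln(8RN)}\Big\}\Big\}.\tag{6}$$

With $f:=(\tfrac12e-w)_+$, the neighborhood $\mathcal N$ consists of the solutions of (5) with $\hat x,\hat s>0$ and

$$\|f\|_\infty\le\tfrac14,\qquad\|f\|\le\tfrac14\sqrt K.$$

It contains all such points with $w\ge e/2$, in particular the starting point. On $\mathcal N$ we have $v\ge e/2$.

## 3. Constructing the Search Direction

### 3.1 Admissible residuals

At a point of $\mathcal N$ the scaled predictor residual is

$$g:=V^{-1}\big(f-\nu\,(w-\tfrac12e)_+\big),\qquad\nu:=4\sqrt{K/N}\le\tfrac15.$$

The two terms have disjoint supports, and $e^T(w-\frac12e)_+\ge N/2$. Hence

$$|g|\le v,\qquad\|g\|^2\le\tfrac14K+\nu^2N\le17K,\qquad v^Tg\le\tfrac14\sqrt{KN}-\tfrac12\nu N=-\tfrac74\sqrt{KN}.\tag{7}$$

We correct $g$ by adding a nonnegative vector $q$. For $B\ge80$, a pair $(p,q)$ is called *$B$-admissible* if, with $z:=Q(g+q)-p$,

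$$q\ge|p|,\qquad v^Tq\le15K,\qquad|z|\le Bv,\qquad\|z\|\le B\sqrt K.\tag{8}$$

By (7), the pair $(0,0)$ is always admissible with $B=80\max\{1,\sqrt K\}$.

**Lemma 1.** *Let the current point lie in $\mathcal N$ and let $(p,q)$ be $B$-admissible. The step of length $\alpha=B^{-2}$ along the direction with $d_x+d_s=g+q$ leads to a point of $\mathcal N$ with*

$$\mu'\le\big(1-\alpha\sqrt{K/N}\big)\mu.$$

**Proof:** Since $d_x-d_s=p+z$ and $q\ge|p|$,

$$d_x\ge\tfrac12(g+z),\qquad d_s\ge\tfrac12(g-z).$$

The vectors $v+\frac\alpha2(g\pm z)$ are positive by (7) and (8). So the new point is positive, and

$$\hat x_i'\hat s_i'/\mu\ \ge\ (v_i+\tfrac\alpha2g_i)^2-\tfrac{\alpha^2}4z_i^2\ \ge\ w_i+\alpha v_ig_i-\tfrac{\alpha^2}4z_i^2.\tag{9}$$

From $K\le N/400$ we get $15K\le\frac34\sqrt{KN}$. Thus

$$\mu'/\mu=1+\alpha\,v^T(g+q)/N\le1-\alpha\sqrt{K/N}.$$

In particular $\mu'\le\mu$, so the right-hand side of (9) is also a lower bound for $w_i'$.

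If $w_i\ge1$, this bound is at least $(1-\alpha\nu-\alpha/4)w_i\ge\frac12$, and $f_i'=0$. If $w_i<1$, then $|z_i|\le B$, and

$$w_i+\alpha v_ig_i-\tfrac12=(1-\alpha\nu)(w_i-\tfrac12)_+-(1-\alpha)f_i.$$

It follows that $f_i'\le(1-\alpha)f_i+\frac14\alpha^2B|z_i|$. Since $\alpha B^2=1$, both conditions defining $\mathcal N$ are preserved. #

### 3.2 Iterating the corrector

We look for $p$ such that

$$z(p):=Q(g+|p|)-p$$

is small, and we obtain $(p,q)$ as an average of pairs $(p,|p|)$. Three mechanisms work together.

* Most components of $p$ are corrected once per stage, using one back solve.
* Components that have accumulated a large error enter a set $H$. Their rows of $Q$ are computed, so that they can be corrected many times without further back solves.
* A third term $u$, steered by random probes, limits the error that a component can pick up within one stage.

The procedure is used only if $K>1$. In that case (6) gives

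$$K\le\frac{R^2j}{16\ln(8RN)}.\tag{10}$$

Set

$$\lambda=K/R,\qquad\eta=1/(32\lambda),\qquad M=1+\lceil\lambda/j\rceil,\qquad T=jM,$$

so that $T\ge\max\{2,\lambda\}$. Define

$$\psi(t)=t+\sqrt{1+t^2},\qquad\sigma(d)_i=\operatorname{sign}(d_i)\,(|d_i|-v_i)_+.$$

**Procedure 1 (Block corrector)**

START: $d=0$, $H=\emptyset$. For the stages $k=1,\dots,R$ do:

1. Compute $Q^Te_i$ for the new indices $i\in H$. Draw $\xi^1,\dots,\xi^j$ independently and uniformly from $\{-1,1\}^N$, and compute $\zeta^t=Q^T\xi^t$. Set $d'=d$ and $\omega=e$.

2. For $t=1,\dots,j$:

   a) Set $\Omega=\sum_i(\omega_i+\omega_i^{-1})$ and $u_i=\lambda(\omega_i-\omega_i^{-1})/(v_i\Omega)$ for all $i$.

   b) Perform $M$ *substeps*. In each, set $a=\sigma(d')$ and $p=a+u$, and then replace $d_i'$ by $a_i+\frac12z_i(p)$ for all $i\in H$.

   c) Let $\delta$ be the mean of $(\zeta^t)^T(g+|p|)-(\xi^t)^Tp$ over these $M$ substeps. Replace $\omega_i$ by $\omega_i\,\psi(\eta\delta\xi_i^t/v_i)$ for all $i$.

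3. Let $p^k$ and $q^k$ be the means of $p$ and $|p|$ over the $T$ substeps of this stage. Compute the direction with $d_x+d_s=g+q^k$, and $z^k=Q(g+q^k)-p^k$. For $i\notin H$ set $d_i'=\sigma(d)_i+\frac12z_i^k$.

4. Set $J_k=\max_i|z_i^k|/v_i$ and $\gamma_k=15R/(15R+J_k)$. Replace $d$ by $d+\gamma_k(d'-d)$. Add to $H$ all $i$ with $|d_i|>2Rv_i$. If $|H|>Rj$, stop with failure.

OUTPUT: $(p,q)=\Gamma^{-1}\sum_k\gamma_k(p^k,q^k)$, where $\Gamma=\sum_k\gamma_k$.

Step 2 needs no back solve. The direction belonging to $g+q$ is a convex combination of the $R$ directions of Step 3, so (8) can be checked without a further back solve.

### 3.3 The linear subprogram

Let $(\hat x',\hat s')$, with parameter $\mu'$, be the point given by Lemma 1, and put

$$\chi_i=\min\Big\{1,\ \sqrt{\mu'/(2\hat x_i'\hat s_i')}\Big\}.$$

Let $\Delta\hat x(\rho),\Delta\hat s(\rho),\Delta\theta(\rho)$ denote the linear combination, with coefficients $\rho$, of the predictor direction and the directions from Step 3 of Procedure 1. Further directions, such as Mehrotra's, may be included. The subspace search is the linear program

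$$\min_\rho\ \big\{\Delta\theta(\rho)\ \big|\ \hat x_i+\Delta\hat x_i(\rho)\ge\chi_i\hat x_i',\ \ \hat s_i+\Delta\hat s_i(\rho)\ge\chi_i\hat s_i'\ \ (1\le i\le N)\big\}.\tag{11}$$

The point of Lemma 1 is feasible for (11). Any feasible point that is at least as good has $\mu^+\le\mu'$ and $\hat x_i^+\hat s_i^+\ge\min\{\hat x_i'\hat s_i',\mu'/2\}$. Hence $f^+\le f'$, and this point also lies in $\mathcal N$.

## 4. A Long Step Method and Its Complexity

For a given $\omega^\star>0$ let

$$\tau_0:=\frac{\mu^0}{4\big(\mu^0+\omega^\star\|(x^0,s^0)\|\big)},\qquad L:=\ln\max\Big\{3,\ \frac{N\mu^0}{\epsilon\tau_0^2},\ \frac{|\bar\beta|}{\epsilon\tau_0},\ \frac{\|\bar b\|}{\epsilon_p\tau_0},\ \frac{\|\bar c\|}{\epsilon_d\tau_0}\Big\}.$$

**Algorithm 1**

START: a point satisfying (3), with $\tau=\theta=1$ and $\kappa=\mu^0$.

1. If $(x,y,s)/\tau$ satisfies (2), or if $\tau<\tau_0$, STOP.
2. Factor $AXS^{-1}A^T$. Perform the four preliminary back solves and compute the predictor direction, $d_x+d_s=g$.
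3. If $K>1$, run Procedure 1. If it returns an $80$-admissible pair, take this pair and $B=80$. In all other cases take $(p,q)=(0,0)$ and $B=80\max\{1,\sqrt K\}$.
4. Move to the point of Lemma 1, or optionally to any feasible point of (11) that is at least as good. Go to Step 1.

**Comments.** All iterates lie in $\mathcal N$, whatever the random signs are. Randomness affects the speed of the method but not the validity of its output.

### 4.1 Basic properties

We analyze Procedure 1. Within a stage, $\langle\cdot\rangle$ denotes the mean over its $T$ substeps, and $z$ stands for $z(p)$. Thus $\langle z\rangle=z^k$.

**Lemma 2.** *Conditionally on the earlier stages, with probability at least $1-1/(2R)$, stage $k$ satisfies*

$$\lambda J_k\le\langle u^Tz\rangle+\tfrac18\langle\|z\|^2\rangle+4K.\tag{12}$$

**Proof:** Let $u^t$ be the value of $u$ in pass $t$ of Step 2, and let $\bar z^t$ be the mean of $z$ over the $M$ substeps of that pass. Both are determined before $\xi^t$ is used, and $\delta=(\xi^t)^T\bar z^t$. Taking expectations over $\xi^t$ gives

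$$E[\delta\xi_i^t]=\bar z_i^t,\qquad E[\delta^2]=\|\bar z^t\|^2.$$

For all real $h$ we have $\psi(h)^{\pm1}=\psi(\pm h)\le1\pm h+h^2/2$. Since $v_i\ge\frac12$, the updated weights satisfy

$$E\big[(\omega_i^{\rm new})^{\pm1}\big]\le\omega_i^{\pm1}\big(1\pm\eta\bar z_i^t/v_i+2\eta^2\|\bar z^t\|^2\big).$$

Summing over $i$ and both signs yields

$$E[\Omega^{\rm new}]\le\Omega\big(1+\eta\,(u^t)^T\bar z^t/\lambda+2\eta^2\|\bar z^t\|^2\big).$$

Use $1+h\le\exp h$, and let the sums below run over the completed passes. Then

$$\Omega\,\exp\Big(-\sum_t\big(\eta\,(u^t)^T\bar z^t/\lambda+2\eta^2\|\bar z^t\|^2\big)\Big)$$

and

$$\sum_{i,\pm}\omega_i^{\pm1}\exp\Big(-\sum_t\big(\pm\eta\bar z_i^t/v_i+2\eta^2\|\bar z^t\|^2\big)\Big)$$

are nonnegative supermartingales with initial value $2N$. By Markov's inequality, with probability at least $1-1/(2R)$ both are at most $8RN$ after pass $j$.

On this event, the inequality $\Omega\,\omega_i^{\pm1}\ge1$ gives, for each $i$ and each sign,

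$$0\le2\ln(8RN)+\sum_{t=1}^j\big(\eta\,(u^t)^T\bar z^t/\lambda\pm\eta\bar z_i^t/v_i+4\eta^2\|\bar z^t\|^2\big).$$

Multiply by $\lambda/(\eta j)$ and use the convexity of $\|\cdot\|^2$. We have $4\eta\lambda=\frac18$, and $64\lambda^2\ln(8RN)/j\le4K$ by (10). This proves (12). #

For the current set $H$ define

$$\Phi(d):=\sum_{i\notin H}d_i^2+\frac1T\sum_{i\in H}d_i^2.$$

**Lemma 3.** *If (12) holds in stage $k$, then after Step 3 of that stage*

$$\Phi(d')-\Phi(d)+v^Tq^k+\tfrac18\|z^k\|^2+\lambda J_k\le15K.\tag{13}$$

**Proof:** If $a=\sigma(d)$, then $d_i^2\ge a_i^2+2v_i|a_i|$. Hence, for any real $h$,

$$(a_i+\tfrac12h)^2-d_i^2\le a_ih-2v_i|a_i|+\tfrac14h^2.$$

For $i\in H$ we sum this over the $T$ substeps, with $h=z_i$. For $i\notin H$ the value $a_i$ is constant during the stage, and we apply it once, with $h=\langle z_i\rangle$. Together,

$$\Phi(d')-\Phi(d)\le\big\langle a^Tz-2v^T|a|+\tfrac14\|z\|^2\big\rangle.\tag{14}$$

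Since $Q$ is orthogonal, $\|p+z\|=\|g+|p|\|$ in every substep. Expanding the squares and using (7) gives

$$p^Tz+\tfrac12\|z\|^2=\tfrac12\|g\|^2+g^T|p|\le\tfrac{17}2K+v^T|p|.$$

Moreover $a=p-u$ and $v^T|u|\le\lambda$. Inserting these relations in (14), we obtain

$$\Phi(d')-\Phi(d)\le\tfrac{17}2K+2\lambda-v^Tq^k-\langle u^Tz\rangle-\tfrac14\langle\|z\|^2\rangle.$$

Now (13) follows from (12), $\lambda\le K$ and $\|z^k\|^2\le\langle\|z\|^2\rangle$. #

**Proposition 1.** *If $K>1$, Procedure 1 returns an $80$-admissible pair with probability at least $\frac12$.*

**Proof:** By Lemma 2, with probability at least $\frac12$, inequality (12) holds in every stage that is executed. Assume this.

By convexity, the update of $d$ in Step 4 increases $\Phi$ by at most $\gamma_k(\Phi(d')-\Phi(d))$. Adding an index to $H$ lowers $\Phi$ by $(1-1/T)d_i^2\ge R^2/2$. Also $\gamma_k\lambda J_k=15K(1-\gamma_k)$. Multiply (13) by $\gamma_k$ and sum. With $\Gamma_k=\gamma_1+\dots+\gamma_k\le R$, we find after stage $k$

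$$\Phi(d)+\tfrac12R^2|H|+\sum_{l\le k}\gamma_l\big(v^Tq^l+\tfrac18\|z^l\|^2\big)+15K(k-\Gamma_k)\le15K\Gamma_k.\tag{15}$$

All terms on the left are nonnegative. In particular $|H|\le30K/R\le Rj$ by (10), so the procedure does not fail.

For $k=R$, inequality (15) gives $\Gamma\ge R/2$ and $\Phi(d)\le15KR$. Let $(p,q)$ be the output and $z=Q(g+q)-p=\Gamma^{-1}\sum_k\gamma_kz^k$. Then (15) also gives

$$v^Tq\le15K,\qquad\|z\|^2\le120K.$$

Clearly $q\ge|p|$. It remains to bound each $|z_i|$.

Note that $|d-\sigma(d)|\le v$ for all $d$. Hence stage $k$ changes $d_i$ by

$$\gamma_k(\tfrac12z_i^k-h_k)\ \text{ if }i\notin H,\qquad T\gamma_k(\tfrac12z_i^k-h_k)\ \text{ if }i\in H,$$

for some $h_k$ with $|h_k|\le v_i$.

Let $d_i^\ast$ be the value of $d_i$ after the last stage that began with $i\notin H$. Before that stage $|d_i|\le2Rv_i$. Since $\gamma_kJ_k\le15R$,

$$|d_i^\ast|\le(2R+7.5R+1)v_i\le10.5\,Rv_i.$$

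The final value of $d_i$ satisfies

$$|d_i|/T\le\sqrt{\Phi(d)/T}\le\sqrt{15KR/T}\le\sqrt{15}\,R\le8Rv_i.$$

Summing the changes of $d_i$ gives

$$\tfrac12\Gamma z_i=\Big(1-\frac1T\Big)d_i^\ast+\frac{d_i}T+\sum_k\gamma_kh_k.$$

Therefore $|z_i|\le(37R/\Gamma+2)v_i\le76v_i$. #

### 4.2 Global Convergence

**Theorem 1.** *Let $A$ have full row rank, $n\ge2$, $1\le R\le n$ and $j\ge1$, and let the starting point satisfy (3). In exact arithmetic, Algorithm 1 has the following properties.*

*(a) For every outcome of the random signs it stops after $O(nL)$ iterations. Then either $(x,y,s)/\tau$ satisfies (2), or (1) has no primal-dual optimal solution with $\|(x^{\rm opt},s^{\rm opt})\|\le\omega^\star$.*

*(b) The expected number of iterations is at most*

$$2\Big\lceil6400\sqrt{N/K}\;L\Big\rceil=O\Big(\min\Big\{\sqrt n,\ 1+\frac{\sqrt{n\ln n}}{R\sqrt j}\Big\}\,L\Big).$$

*(c) Apart from the optional search (11), an iteration takes one factorization, at most $4R+5$ rounds of at most $j$ back solves, and $O(n(Rj)^2)$ further arithmetic operations.*

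The last bound has the order of the cost of orthogonalizing $Rj$ vectors. Choosing $R=\lceil\sqrt{n\ln n/j}\,\rceil$ gives the following.

**Corollary 1.** *Under the assumptions of Theorem 1, for every block size $j$ the conclusion of (a) is reached with an expected number of $O(L)$ factorizations and $O((1+\sqrt{n\ln n/j}\,)L)$ rounds.*

**Proof of Theorem 1:** The proof has four parts.

**1. The test on $\tau$.** Suppose that (1) has an optimal solution with $\|(x^{\rm opt},s^{\rm opt})\|\le\omega^\star$. Put

$$D=\mu^0+(x^0)^Ts^{\rm opt}+(s^0)^Tx^{\rm opt},\qquad\varrho=N\mu^0/D.$$

Direct substitution shows that $\varrho\,(x^{\rm opt},y^{\rm opt},s^{\rm opt})$, with $\tau=\varrho$ and $\kappa=\theta=0$, solves (5). Its difference from the current iterate is a direction. By orthogonality,

$$N\mu=\varrho\,(s^Tx^{\rm opt}+x^Ts^{\rm opt}+\kappa)\ge\varrho\kappa.$$

On $\mathcal N$ we have $\tau\kappa\ge\mu/4$, and so $\tau\ge\mu^0/(4D)\ge\tau_0$. Thus $\tau<\tau_0$ excludes such a solution.

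**2. Accuracy.** By (5), the point $(x,y,s)/\tau$ has infeasibilities $\theta\|\bar b\|/\tau$ and $\theta\|\bar c\|/\tau$. Its complementarity gap is at most $N\mu^0\theta/\tau^2$, and its difference of objective values is at most $|\bar\beta|\theta/\tau$. If $\tau\ge\tau_0$ and $\theta\le\exp(-L)$, it therefore satisfies (2). So the algorithm stops at the latest when $\theta\le\exp(-L)$.

**3. Number of iterations.** By Lemma 1 and Section 3.3, each iteration multiplies $\theta$ by at most $1-B^{-2}\sqrt{K/N}$. We always have

$$B^2\sqrt{N/K}\le6400\max\{20,\ N/20\}.$$

With parts 1 and 2, this proves (a).

Call an iteration successful if $B=80$. If $K\le1$, every iteration is successful. If $K>1$, each is successful with conditional probability at least $\frac12$, by Proposition 1. At most $\lceil6400\sqrt{N/K}\,L\rceil$ successes are needed, and the expected wait for each is at most two iterations. With (6) and $R\le n$, this proves (b).

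**4. Cost of an iteration.** Step 2 of Algorithm 1 takes at most five rounds. Each stage of Procedure 1 takes one round for the probes and one for $z^k$. At most $Rj$ rows of $Q$ are computed, in at most $R$ groups, which takes at most $2R$ rounds.

Within one pass of Step 2 of Procedure 1, only the components of $p$ in $H$ change. The pass therefore costs $O(N+N|H|+M|H|^2)$ operations. There are at most $Rj$ passes. Since $|H|\le\min\{N,Rj\}$ and $RjM\le2Rj+N$, the total is $O(N(Rj)^2)$. #

### 4.3 A lower bound for one factorization

Lemma 1 and Proposition 1 use only $d_x^Td_s=0$ and the orthogonality of $Q$. They therefore apply equally, with $N=n$, to a feasible point of (1) and the system (4) with $r_P=r_D=0$. From a point on the central path, $O(R)$ rounds of size $j$ then remove a fraction of order $\min\{1,R\sqrt{j/(n\ln n)}\}$ of the gap, with probability at least $\frac12$. We show that only the logarithm can be improved.

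Consider programs with $c=e$ and $b=Ae$ at the central point $x=s=e$, $y=0$. A *strategy* performs $R$ rounds of at most $j$ back solves (4) at this point, with $r_P=r_D=0$. It chooses the residuals of each round, possibly at random, as a measurable function of the vectors $\Delta x,\Delta s$ returned earlier. It has no other access to $A$.

**Theorem 2.** *There is an absolute constant $C$ such that for all $n\ge2$ and $R,j\ge1$ there is a distribution of matrices $A$ with $n$ columns with the following property. For every strategy, with probability at least $\frac12$,*

$$(e+\Delta x)^T(e+\Delta s)\ge\big(1-CR\sqrt{j/n}\,\big)\,n$$

*for all $\Delta x\ge-e$ in the span of the returned primal directions and all $\Delta s\ge-e$ in the span of the returned dual directions.*

Separate primal and dual coefficients, as in the implementation of [9], are thus allowed.

The proof uses a Haar distributed unitary matrix $U\in\mathbb C^{\ell\times\ell}$, where $\ell=2^{17}Rj$. A *block query* reveals $U$, or $U^*$, on at most $j$ vectors chosen on the basis of the earlier answers. Let $\mathcal V$ be the subspace on which $U$ is then known. Let $\Pi$ be the projection of $\mathbb C^\ell$ that sets the first entry to zero.

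**Lemma 4.** *After $2R$ block queries, with probability at least $\frac12$, all $a\in\mathcal V$ satisfy*

$$|e_1^*(a\pm Ua)|\le360\sqrt R\;\|\Pi(a-Ua)\|.\tag{16}$$

**Proof:** Let $Y$ equal $U$ on $\mathcal V$ and zero on $\mathcal V^\perp$. By invariance of the Haar measure, conditionally on the answers $U$ is a Haar isometry from $\mathcal V^\perp$ onto $(U\mathcal V)^\perp$. The dimension $\ell'$ of these spaces always satisfies $\ell'-2\ge\ell/4$.

Put $G=(I-Y)^{-1}$. Initially $G=I$, and (18) below shows that $G$ exists almost surely throughout. From $YG=GY=G-I$ we obtain

$$\pi(h):=h^*(G+G^*-I)h=\|P_{\mathcal V^\perp}Gh\|^2=\|P_{(U\mathcal V)^\perp}G^*h\|^2,\tag{17}$$

where $P$ denotes orthogonal projection.

**1. One vector.** Reveal $u=U\phi$ for a unit vector $\phi\in\mathcal V^\perp$. Then $u$ is uniform on the unit sphere of $(U\mathcal V)^\perp$, and $G$ becomes

$$G'=G+\frac{Gu\,\phi^*G}{1-\beta},\qquad\beta=\phi^*Gu.\tag{18}$$

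Since $G\phi=\phi$, we have $\pi(\phi)=1$. By (17), $\beta$ is the inner product of $u$ with a fixed unit vector of $(U\mathcal V)^\perp$. So $|\beta|^2$ has the Beta$(1,\ell'-1)$ distribution, and $|\beta|<1$ almost surely.

Averaging over the phase of $u$ gives

$$E\Big[\frac u{1-\beta}\Big]=0,\qquad E\Big[\frac{uu^*}{|1-\beta|^2}\Big]=E\Big[\frac{uu^*}{1-|\beta|^2}\Big].$$

On $(U\mathcal V)^\perp$ the last matrix has the eigenvalue $1/(\ell'-2)$ along the fixed unit vector and $1/(\ell'-1)$ orthogonal to it. Hence, for all vectors $h,h'$,

$$E[G']=G,\qquad E\,|h^*(G'-G)h'|^2\le\frac4\ell\,|\phi^*Gh'|^2\,\pi(h).$$

**2. One block.** Fix $h$ and $h'$. A block query to $U$ reveals $U$ on a subspace of $\mathcal V^\perp$. Choose an orthonormal basis of this subspace in which all vectors but the last are orthogonal to $Gh'$, and reveal the images one at a time.

By (18), the steps before the last leave $Gh'$ unchanged. They also preserve the expectation of $\pi(h)$. The last vector satisfies $|\phi^*Gh'|^2\le\pi(h')$ by (17). So, for the whole block,

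$$E\,[h^*(G'-G)h']=0,\qquad E\,|h^*(G'-G)h'|^2\le\frac4\ell\,\pi(h)\pi(h').\tag{19}$$

Taking adjoints shows that (19) also holds for a block query to $U^*$.

**3. All blocks.** The quantities $\pi(e_1)$ and $\sum_i\pi(e_i)$ are nonnegative martingales with initial values $1$ and $\ell$. By Doob's inequality, with probability at least $\frac45$ they never exceed $10$ and $10\ell$, respectively. Stop the process when one of them does.

Martingale increments are orthogonal. Summing (19) over the $2R$ blocks, and over unit vectors where needed, we get for the stopped process

$$E\|(G-I)e_1\|^2\le800R,\qquad E\|(G^*-I)e_1\|^2\le800R,\qquad E|G_{11}-1|^2\le800R/\ell.$$

Apply Markov's inequality three times, each at level $\frac1{10}$. With probability at least $\frac12$, the process is not stopped and

$$\|(G-I)e_1\|,\ \|(G^*-I)e_1\|\le90\sqrt R,\qquad|G_{11}-1|\le\tfrac14.\tag{20}$$

**4. Conclusion.** Let $a\in\mathcal V$ and $h=a-Ua$. From $Ya=Ua$ and $Y^*Ua=a$ we get $a=Gh$ and $Ua=-G^*h$. Thus

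$$(G+G^*-I)h=0,\qquad a+Ua=(G-G^*)h.$$

Take first entries and use (20). The first equation gives $\frac12|h_1|\le180\sqrt R\,\|\Pi h\|$. The second gives

$$|e_1^*(a+Ua)|\le\tfrac12|h_1|+180\sqrt R\,\|\Pi h\|.$$

These two bounds imply (16). #

**Proof of Theorem 2:** Take $C=2^{20}$. If $n<8\ell$, the claimed bound is negative and there is nothing to prove. Let $n\ge8\ell$.

**1. The program.** Identify $\mathbb C^\ell\times\mathbb C^\ell$ with $\mathbb R^{4\ell}$. The subspaces

$$\mathcal L_0=\{(a-Ua,\ a+Ua)\mid a\in\mathbb C^\ell\},\qquad\mathcal L_0^\perp=\{(a+Ua,\ a-Ua)\mid a\in\mathbb C^\ell\}$$

are orthogonal complements.

Embed $\mathbb R^{4\ell}$ isometrically in $\mathbb R^n$ as follows. The real part of the first entry of the first factor is spread evenly over $n_0=n-8\ell+2$ *bulk* variables, with coefficient $n_0^{-1/2}$. Every other real coordinate receives its own pair of variables, with coefficients $(1,-1)/\sqrt2$.

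Let $\mathcal L$ be spanned by the image of $\mathcal L_0$ and by the vectors $(1,1)$ on the pairs of the second factor. Then $\mathcal L^\perp$ is spanned by the image of $\mathcal L_0^\perp$, the vectors $(1,1)$ on the pairs of the first factor, and the bulk vectors with sum zero. Let $A$ have full row rank and null space $\mathcal L$.

**2. Back solves are block queries.** A back solve returns the projections of $r$ onto $\mathcal L$ and $\mathcal L^\perp$. Let $(r',r'')$ be the component of $r$ in $\mathbb C^\ell\times\mathbb C^\ell$. Its projections onto $\mathcal L_0$ and $\mathcal L_0^\perp$ have the parameters

$$a=\tfrac14\big(r'+r''\pm U^*(r''-r')\big).$$

The remaining parts of the answer do not depend on $U$. So one round can be answered by one block query to $U$ and one to $U^*$. Every direction in either span then has its parameter $a$ in $\mathcal V$.

**3. Feasibility limits the step.** Assume (16). On a pair of the first factor, the two entries of $\Delta x$ are opposite. Hence $\Delta x\ge-e$ bounds the corresponding real coordinate of $a-Ua$ by $\sqrt2$ in absolute value, and

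$$\|\Pi(a-Ua)\|\le2\sqrt\ell.$$

For $\Delta s\ge-e$ the same bound follows from the pairs of the second factor.

The bulk entries of $\Delta x$ sum to $\sqrt{n_0}\,\mathrm{Re}\,e_1^*(a-Ua)$. Those of $\Delta s$, with its own parameter $a$, sum to $\sqrt{n_0}\,\mathrm{Re}\,e_1^*(a+Ua)$. By (16), each sum is at least $-720\sqrt{nR\ell}$. There are fewer than $8\ell$ other entries, each at least $-1$. Since $\Delta x^T\Delta s=0$ and $\ell\le n$,

$$(e+\Delta x)^T(e+\Delta s)\ge n-16\ell-1440\sqrt{nR\ell}\ge\big(1-CR\sqrt{j/n}\,\big)n.\qquad\#$$

### 4.4 Concluding Remarks

In the model of Section 4.3, the worst-case value of a factorization grows linearly with the number of rounds and with the square root of the block size, up to a factor $O(\sqrt{\ln n})$, until a constant fraction of the gap is removed. Theorem 2 concerns one iteration. It is not a lower bound for a whole run, nor for methods that inspect $A$ directly.

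Theorem 1 saves factorizations and rounds. It does not reduce the total number of right-hand sides below order $\sqrt nL$, and the arithmetic between two rounds is sequential. The constants have not been optimized, and no numerical experiments have been made. We do not know whether the logarithm can be removed, or whether the same bound holds for a deterministic method.
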